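# One Nat per Instruction: Sharp Limits of Selection against Prior Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian model of supervised fine-tuning (SFT) of Wang et al. (2026), instructions must overcome a *prior barrier* that favors competing concepts over the target. Their guarantees concern random instructions, while their algorithm selects $n$ instructions from a pool of $N$. We ask how much of the barrier the act of selecting can remove. For a pool drawn from the target concept, the best subset beats the entire pool by at most $n$ nats in expectation. This holds for every prior and concept space, even if the selector knows the target. Against $m\ge N$ random instructions, the worst-case advantage is $n[\psi(N/m)-\psi(n/m)]\pm O(1+\sqrt{nN/m})$, where $\psi(\rho)=1+\frac{1-\rho}{\rho}\log(1-\rho)$. The usual count of subsets gives only $n\log(eN/n)$, however large $m$ is. We deduce that unselected SFT, stopped at a uniformly random time between $m$ and $2m$, has expected predictive risk at most three times the posterior-averaged risk of the best subset, plus $O(nN/m^2+1/m)$. The term $nN/m^2$ is necessary. These results follow from a maximal inequality on product spaces with an exact constant, which shows that the worst case is attained with a single competitor.

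## 1 Introduction

Fine-tuning a language model usually begins with a choice of data. Small curated instruction sets can perform as well as much larger collections, and sometimes better than the pool they came from [2, 3]. Wang et al. [1] connect this choice to pretraining. They treat the pretrained model as a prior over concepts and measure the target's initial disadvantage by a prior barrier. They prove that enough independent instructions overcome the barrier, and they propose a selector, PASS, that directs a budget toward concepts with high barriers.

A selected subset is not an independent sample, so their concentration theorem does not describe it. The difference matters even when every response comes from the target. Some responses favor a competitor by chance, and a selector can leave them out. It can therefore overcome a barrier that the whole pool leaves standing. For point estimates the effect is very large: the mean of $n$ selected Gaussian observations can have error about $N^{-n}$ when $n$ is fixed [4]. With $\binom Nn$ subsets and a long tail of competitors, one might expect a similar advantage against the barrier.

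This raises two questions. **C1. Value of selection.** How much more of the barrier can the best subset remove than unselected training does? **C2. Cost of not selecting.** How many random instructions replace a selector, and how much predictive risk is incurred by using them?

For **C1**, we determine the worst-case advantage, including its leading constant, for all $n<N\le m$. Against the whole pool it is at most one nat per selected instruction. Against $m\gg N$ random instructions it is about $n(N-n)/(2m)$. The bounds involve no dimension, covering number or bound on likelihood ratios.

For **C2**, we show that the posterior error $\delta$ of any selector is matched, up to a square root, by $O(N+nN/\log(1/\delta))$ random instructions. We also prove a predictive risk comparison in which the prior barrier does not appear. Two-concept examples show that the terms involving $nN$ have the right order in both results.

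## 2 Preliminary

This section recalls the model of [1] and states the comparison.

**Notations.** Each concept $\theta\in\Theta$ has a response density $P_\theta(y\mid x)$. The prior $\Pi$ has density $\pi$ with respect to a measure $\lambda$, taken to be counting measure when $\Theta$ is countable. The target is $\theta^\star$. Instructions $z_i=(x_i,y_i)$ are i.i.d., with $x_i\sim P_X$ and $y_i\sim P_{\theta^\star}(\cdot\mid x_i)$. Put
$$
L_i(\theta)=\frac{P_\theta(y_i\mid x_i)}{P_{\theta^\star}(y_i\mid x_i)},\qquad K(\theta)=-\mathbb E\log L_1(\theta).
$$
Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\mathrm{kl}$ is the binary relative entropy. Appendix A.1 lists the standing assumptions.

**Supervised fine-tuning.** Training on the instructions indexed by $S$ gives the posterior
$$
q_S(\theta)\propto\pi(\theta)\prod_{i\in S}L_i(\theta).
$$
The learner makes this update regardless of how $S$ was chosen.

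**Problem definition.** Fix integers $1\le n<N\le m$. The pool is $z_1,\dots,z_N$. A selector may return any *admissible* set, meaning any $S\subseteq[N]$ with $|S|=n$. We compare the best $q_S$ with the unselected posterior $q_{[m]}$. The case $m=N$ is training on the whole pool. Throughout,
$$
\rho=N/m,\qquad g=nN/m.
$$

## 3 Theoretical Analysis

We first measure how far selection lowers the barrier. We then turn to sample sizes and predictive risk.

**Definition 1 (Residual barrier).** For a set $A$ with $\Pi(A)>0$, the barrier remaining after training on $S$ is
$$
B_S(A)=\log\frac{q_S(A)}{q_S(\theta^\star)}.
$$

For countable $\Theta$ and $A=\Theta\setminus\{\theta^\star\}$, this is the log posterior odds against the target. For $A=\Theta$ it is $-\log q_S(\theta^\star)$. The barrier $B(r)$ of [1] uses the strongest competitor in $A_r=\{\theta:\|\theta-\theta^\star\|\ge r\}$, whereas we use the competitors' total mass. In their setting $B_\varnothing(A_r)\le B(r)$, and their concentration proof works by bounding $B_{[n]}(A_r)$.

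**Definition 2 (Selection gain).** The gain of the best admissible set is
$$
G=B_{[m]}(A)-\min_{S\text{ admissible}}B_S(A).
$$

Its worst-case size is described by
$$
\psi(\rho)=\frac1\rho\int_0^\rho\log\frac1{1-u}\,du=\sum_{k\ge1}\frac{\rho^k}{k(k+1)},\qquad
\Psi=n\Big[\psi\Big(\frac Nm\Big)-\psi\Big(\frac nm\Big)\Big].
$$
The series gives $\psi(1)=1$ and $\psi(\rho)\le\rho$. Together with the closed form $\psi(\rho)=1+\frac{1-\rho}{\rho}\log(1-\rho)$, it also gives
$$
\frac{n(N-n)}{2m}\le\Psi\le g,\qquad
\Psi=-(m-n)\log\Big(1-\frac nm\Big)-n\big(1-\psi(\rho)\big).\tag{1}
$$

**Theorem 1 (Worst-Case Selection Gain).** Let $\eta\in(0,1)$ and $t=\log(2/\eta)$.

(a) In every model and for every $A$, with probability at least $1-\eta$,
$$
G\le\Psi+2\sqrt{gt}+t\le(\sqrt g+\sqrt t)^2.
$$

(b) There is a model with two concepts in which, with probability at least $1-\eta$,
$$
G\ge\Psi-2\sqrt{2g/\eta}.
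$$

*Proof.* See Appendix A.2.

For comparison, Markov's inequality and a union bound over subsets give $G\le\log\binom Nn+\log(1/\eta)$. A union bound over competitors would instead cost $\log|A|$ or a log covering number. Theorem 1 pays neither cost. At the sizes $N=300{,}932$ and $n=5{,}000$ used in [1], $\log\binom Nn\approx25{,}400$. The value of $\Psi$ is about $4{,}958$ for $m=N$, $1{,}513$ for $m=2N$, and $255$ for $m=10N$.

Against the whole pool, we can determine the worst-case upper tail to within a factor $\sqrt{8n}$.

**Theorem 2 (One Nat per Instruction).** Let $m=N$. In every model and for every $A$,
$$
\mathbb E G\le(N-n)\log\frac N{N-n}\le\min\{n,\,N/e\}.
$$
For every $p\in(n/N,1)$,
$$
\frac{e^{-N\,\mathrm{kl}(n/N\|p)}}{\sqrt{8n}}
\le\sup_{\text{models},\,A}\Pr\Big\{G\ge(N-n)\log\frac1{1-p}\Big\}
\le e^{-N\,\mathrm{kl}(n/N\|p)}.
$$

*Proof.* See Appendix A.3.

Thus, if the whole pool leaves a barrier much larger than $n$, no selector with budget $n$ is likely to overcome it. This remains true when single instructions carry arbitrarily strong evidence.

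**Corollary 1 (Exchange Rate).** Let $\Theta$ be countable and $0<\delta\le(\eta/2)^8$. Suppose a selector achieves $1-q_S(\theta^\star)\le\delta$ with probability at least $1-\eta$. If
$$
m\ge\max\Big\{N,\ \frac{8nN}{\log(1/\delta)}\Big\},
$$
then $1-q_{[m]}(\theta^\star)\le2\sqrt\delta$ with probability at least $1-2\eta$.

The next consequence concerns many concepts that share one budget. Suppose $\theta=(\theta_1,\dots,\theta_C)$ has independent, countably valued, nondegenerate coordinates under the prior. Suppose also that the response to an input $x$ depends only on one coordinate $\theta_{j(x)}$. Let $B_S^{(j)}$ be the log posterior odds against $\theta_j=\theta_j^\star$.

**Corollary 2 (Shared Budget).** Let $\tau\ge4\log(2C/\eta)$. With probability at least $1-\eta$, every admissible $S$ satisfies
$$
\#\big\{j:B^{(j)}_{[m]}-B^{(j)}_S\ge\tau\big\}\le\frac{4nN}{m\tau}.
$$

*Proof.* Both corollaries are proved in Appendix A.4.

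Whatever the distribution of barriers, an allocation rule can therefore improve on the whole pool by $\tau$ nats for at most $4n/\tau$ concepts.

We now consider prediction. As in [1], let $P_q=\int P_\theta\,q(d\theta)$. Define
$$
\mathcal E_k=\mathbb E_{x\sim P_X}\mathrm{KL}\big(P_{\theta^\star}(\cdot\mid x)\,\|\,P_{q_{[k]}}(\cdot\mid x)\big),\qquad
\mathcal R^\star=\min_{S\text{ admissible}}\int K(\theta)\,q_S(d\theta).
$$
The first is the predictive risk of unselected SFT. The second is the risk of a concept drawn from the best selected posterior.

**Theorem 3 (Predictive Risk Comparison).** In every model,
$$
\frac1m\sum_{k=m}^{2m-1}\mathbb E\,\mathcal E_k\le3\,\mathbb E\,\mathcal R^\star+\frac{5nN}{2m^2}+\frac2m.
$$
When $m=N$, the last two terms together can be replaced by $3n/(2N)$.

*Proof.* See Appendix A.5.

The risk bound in [1, Theorem 2] is obtained by bounding $\int K\,dq$. Any guarantee proved that way for a selected subset therefore transfers to unselected training on fewer than $2N$ instructions, with a random stopping time. The cost is a factor of three and an additive $3n/(2N)$, which is about $0.025$ nats per response at the sizes above.

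One cannot replace $\mathcal R^\star$ by the risk of the mixture $P_{q_S}$. Take a fair coin of negligible prior mass as the target, and two equally likely competitors with biases $1/4$ and $3/4$. A balanced subset makes the mixture predict perfectly while the target still has negligible posterior mass.

## 4 Method

The upper bounds are proved in two steps: *M1. Reduction to a single competitor* and *M2. Budget calibration*. M1 solves a version of the problem in which each selected instruction pays a penalty. M2 tunes that penalty to the budget.

### 4.1 M1: Reduction to a Single Competitor

Let $z_1,\dots,z_m$ be independent. Let $W$ be a positive integrable function of them, and put $W_S=\mathbb E[W\mid z_i,\ i\in S]$. Independently, let $R\subseteq[m]$ contain each index independently with probability $\rho$. The set $R$ plays the role of the pool.

**Theorem 4 (Maximal Inequality).** For $s\in(0,1)$ and $\kappa>0$, put
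$$
\phi_\kappa(v)=\rho\max\{\kappa,v^s\}+(1-\rho)v^s,\qquad
c=\sup\{\mathbb E\,\phi_\kappa(L):L>0,\ \mathbb EL=1\}.
$$
Then
$$
\mathbb E\max_{S\subseteq R}\ \kappa^{|S|}\Big(\frac W{W_S}\Big)^s\le c^m.
$$
Moreover, $c^m$ is the supremum of the left side over products $W=\prod_iL_i$ of i.i.d. positive variables with mean one.

Such a product is the likelihood ratio of one competitor, while a prior over many competitors gives a mixture of products. The theorem says that mixing cannot raise the worst case. For example, $\rho=1$ and $s=\kappa=1/2$ give $c=1$, so
$$
\mathbb E\max_{S\subseteq[m]}2^{-|S|}\sqrt{W/W_S}\le1
$$
for every $m$ and every $W$.

### 4.2 M2: Budget Calibration

To bound $c$, it suffices to place a line above $\phi_\kappa$. A one-parameter family of such lines gives the following estimate.

**Lemma 1 (Moment Bound).** Let $s\in(0,1)$, $p\in[0,1)$ and $\kappa_0=\frac1\rho\int_0^\rho(1-u)^{s/(1-s)}du$. Then
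$$
\mathbb E e^{sG}\le2\,\kappa_0^{-n}(1-p)^{-s(m-n)}(1-sp)^m.
$$
If $m=N$, then $\kappa_0=1-s$ and the factor $2$ can be dropped.

*Proof.* Theorem 4 and Lemma 1 are proved in Appendices A.6 and A.7, which use none of the other results.

## 5 Worst-Case Instances

All our lower bounds use binary responses and one competitor, with $A$ consisting of that competitor. For $u,\gamma\in(0,1)$, the model $\mathsf M(u,\gamma)$ gives response $1$ probability $u$ under the target and $u(1-\gamma)/(1-\gamma u)$ under the competitor. Let $b$ be the log prior odds against the target, and let $Y_S$ count the ones in $S$. Then
$$
B_S=b-|S|\log(1-\gamma u)-aY_S,\qquad a=-\log(1-\gamma).\tag{2}
$$
The best selector simply takes as many ones as possible.

**Theorem 5 (Separation).** Let $n\le N/2$ and $m\ge2N$. In $\mathsf M(n/N,\rho)$ the competitor has $K\le4nN/m^2$, and there is a prior barrier $b>0$ with the following properties.

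(a) With probability at least $1-256/g$, some admissible $S$ has $B_S\le-g/16$.

(b) For each $k\le m$, with probability at least $1-512/g$, both $B_{[k]}\ge g/16$ and $\mathcal E_k\ge nN/(32m^2)$.

*Proof.* See Appendix A.8.

When $g$ is large, the selected posterior is nearly certain of the target and the unselected posterior is nearly certain of the competitor. Taking $g\approx16\log(1/\delta)$ shows that the order $nN/\log(1/\delta)$ in Corollary 1 is necessary for fixed $\eta$ and small $\delta$.

Next apply Theorem 5 with $2m$ in place of $m$, and let $nN/m\to\infty$. Then $\mathbb E\mathcal R^\star=o(nN/m^2)$, while the left side of Theorem 3 is at least $(1-o(1))nN/(128m^2)$. So the term $nN/m^2$ is also necessary.

Finally, the condition $m\ge N$ cannot be dropped. If $m<N$, then with positive probability the pool contains a one and the first $m$ instructions do not. On that event, (2) shows that $G\to\infty$ as $\gamma\to1$.

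## 6 Related Work

Instruction selection has largely been studied empirically, through curation [2], influence estimates [3] and barrier-aware allocation [1]. On the theoretical side, Zhu [5] designs teaching sets for Bayesian learners in exponential families. Hanneke et al. [6] ask when a small subset matches full-data empirical risk minimization. Inane et al. [7] study whether a good subset can be identified from data, and their upper bound counts subsets. Closest to our question is super-teaching, introduced by Ma et al. [4] and extended by Barak-Pelleg and Berend [8]. There a teacher who knows the target improves a particular estimator by discarding observations. We use the same kind of teacher and find the limit of its power over posterior odds, uniformly over Bayesian models.

The counting bound $\log\binom Nn$ goes back to sample compression [9]. Its logarithmic factor can be removed for stable compression schemes [10, 11], and convex scenario programs obey binomial tail bounds similar in form to Theorem 2 [12]. Those results control the probability that a new example is mispredicted or changes the compressed set. Ours control an unbounded mixture likelihood ratio over all the unselected examples. For $A=\Theta$ and $m=N$, $e^G$ is a partial Bayes factor maximized over its training sample. Such maxima appear in the work of Betancourt, Clare and Pericchi [13], and Theorem 2 bounds their distribution under a simple null for every proper prior.

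Two proof ideas are borrowed. Induction on coordinates combined with Hölder's inequality follows Talagrand [14]. The chain rule and the lower bound on the marginal likelihood in Appendix A.5 are due to Barron [15].

## 7 Conclusion

Selecting $n$ instructions removes at most about $n$ more nats of the prior barrier than training on the whole pool. Against more random data, the advantage decays according to the explicit function $\Psi$, and one competitor already attains it. Selection can still save a great deal of computation, since no such limit holds against a random subset of size $n$. Our results assume independent responses from the target and an exact, unweighted Bayesian update. A gain that reliably exceeds these limits must come from outside that model, for example from removing off-target responses.

## Appendix A. Details of Theoretical Analysis

### A.1 Assumptions

The response densities are jointly measurable, $0<\pi(\theta^\star)<\infty$, and almost surely $0<L_i(\theta)<\infty$ for every $\theta$. These conditions follow from the assumptions of [1]. We do not use compactness, identifiability, bounded ratios or Lipschitz continuity.

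Write
$$
Z_S=\int_A\prod_{i\in S}L_i(\theta)\,\Pi(d\theta),
$$
so that $B_S(A)=\log Z_S-\log\pi(\theta^\star)$. Since $\mathbb EL_i(\theta)\le1$, we have $0<Z_S<\infty$ almost surely. Tonelli's theorem gives
$$
\mathbb E[Z_{[m]}\mid z_i,\ i\in S]\le Z_S\qquad(S\subseteq[m]).\tag{3}
$$

We use two standard facts. First, an integer mean of a binomial distribution is also its median [16]. Second, the entropy bound for binomial coefficients [17, Lemma 17.5.1] implies, for $0<n<N$ and $p\in(0,1)$,
$$
\binom Nn p^n(1-p)^{N-n}\ge\frac{e^{-N\,\mathrm{kl}(n/N\|p)}}{\sqrt{8n}}.\tag{4}
$$

### A.2 Proof of Theorem 1

**(a)** By Jensen's inequality, $\log\kappa_0\ge-\frac s{1-s}\psi(\rho)$. Apply Lemma 1 with $p=n/m$, and use $(1-sp)^m\le e^{-sn}$ and (1). This gives
$$
\begin{aligned}
\log\mathbb Ee^{sG}
&\le\log2+\frac{s}{1-s}n\psi(\rho)+s\big(\Psi-n\psi(\rho)\big)\\
&\le\log2+s\Psi+\frac{s^2}{1-s}\,g.
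\end{aligned}\tag{5}
$$
By Markov's inequality, with probability at least $1-\eta$,
$$
G\le\Psi+\frac s{1-s}g+\frac ts.
$$
Take $s=\sqrt t/(\sqrt t+\sqrt g)$. The second inequality in (a) follows from $\Psi\le g$.

**(b)** If $n\le2/\eta$, then $\Psi\le g\le\sqrt{2g/\eta}$. A competitor with the same response law as the target has $G=0$, which suffices.

Otherwise put $\nu=n-\sqrt{2n/\eta}>0$ and use $\mathsf M(\nu/N,\gamma)$. Chebyshev's inequality gives $\Pr\{Y_{[N]}>n\}\le\eta/2$. If $Y_{[N]}\le n$, some admissible set contains every one in the pool. By (2), on this event
$$
G\ge-(m-n)\log(1-\gamma\nu/N)-aY',\qquad Y'=Y_{[m]\setminus[N]}.\tag{6}
$$

Define $f(x)=-(m-n)\log(1-x/m)-x(1-\psi(\rho))$. By (1), $f(n)=\Psi$. On $[0,n]$,
$$
f'(x)=\frac{m-n}{m-x}-1+\psi(\rho)\le\rho.
$$
Hence $f(\nu)\ge\Psi-\rho\sqrt{2n/\eta}\ge\Psi-\sqrt{2g/\eta}$. It remains to make the right side of (6) at least $f(\nu)-\sqrt{2g/\eta}$ with probability at least $1-\eta/2$.

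If $m>N$, take $\gamma=\rho$. Then
$$
a\le2\sinh(a/2)=\frac{\rho}{\sqrt{1-\rho}}.\tag{7}
$$
The variable $aY'$ has mean $a\nu(1-\rho)/\rho=\nu(1-\psi(\rho))$. Its variance is at most $a^2\nu(1-\rho)/\rho\le g$. Chebyshev's inequality gives the claim.

If $m=N$, then $Y'=0$ and the right side of (6) tends to $f(\nu)$ as $\gamma\to1$. Take $\gamma$ close enough to $1$. ∎

### A.3 Proof of Theorem 2

For $m=N$, inequality (5) holds without the term $\log2$. Jensen's inequality then gives $\mathbb EG\le\Psi+sg/(1-s)$. Let $s\to0$. By (1), $\Psi=(N-n)\log\frac N{N-n}\le n$. Also $\Psi\le N/e$, because $x\log(1/x)\le1/e$.

For the tail, Lemma 1 and Markov's inequality give
$$
\Pr\Big\{G\ge(N-n)\log\frac1{1-p}\Big\}\le(1-s)^{-n}(1-sp)^N.
$$
Put $\beta=n/N$ and choose $1-s=\frac{\beta(1-p)}{p(1-\beta)}\in(0,1)$. Then $1-sp=\frac{1-p}{1-\beta}$, and the right side equals $e^{-N\,\mathrm{kl}(\beta\|p)}$.

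For the lower bound, use $\mathsf M(u,p/u)$ with $u\in(p,1)$. If the pool contains exactly $n$ ones, selecting them gives $G\ge(N-n)\log\frac1{1-p}$ by (2). This event has probability $\binom Nn u^n(1-u)^{N-n}$. Let $u\downarrow p$ and apply (4). ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Take $A=\Theta\setminus\{\theta^\star\}$. If $\Pi(A)=0$ there is nothing to prove. Both $g$ and $t$ are at most $\frac18\log(1/\delta)$, so Theorem 1 gives $e^G\le\delta^{-1/2}$ with probability at least $1-\eta$. When the selector also succeeds,
$$
1-q_{[m]}(\theta^\star)\le e^{B_{[m]}(A)}\le e^G\frac{\delta}{1-\delta}\le2\sqrt\delta.\qquad∎
$$

**Corollary 2.** Let $k=\lfloor4g/\tau\rfloor+1$. We may assume $k\le C$. For $J\subseteq[C]$ with $|J|=k$, let $A_J$ be the set of concepts that differ from $\theta^\star$ exactly on $J$. The posterior factorizes over coordinates, so
$$
B_S(A_J)=\sum_{j\in J}B_S^{(j)}.
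$$
Apply Theorem 1(a) to each $A_J$ with failure probability $\eta/C^k$. The corresponding $t$ is at most $k\log(2C/\eta)\le k\tau/4$, and $g<k\tau/4$. With probability at least $1-\eta$, every $A_J$ therefore has gain strictly below $k\tau$. On this event, no admissible set improves $k$ coordinates by $\tau$ each. ∎

### A.5 Proof of Theorem 3

Take $A=\Theta$. We may assume $\mathbb E\mathcal R^\star<\infty$. Every $q_S$ is equivalent to $\Pi$, so $K<\infty$ holds $\Pi$-almost everywhere. For $k\ge1$, put
$$
\Lambda_k=\mathbb E\log Z_{[k]}\le0,\qquad D_k=\int e^{-kK}d\Pi>0.
$$

Let $d\mu=D_k^{-1}e^{-kK}d\Pi$. Jensen's inequality gives
$$
\log Z_{[k]}\ge\log D_k+\int\sum_{i\le k}(\log L_i+K)\,d\mu.
$$
The last integral has mean zero. Fubini's theorem applies because $\mathbb E|\log L_i|\le K+2$ and $\int K\,d\mu<\infty$. Thus $\Lambda_k\ge\log D_k>-\infty$.

The ratio $Z_{[k+1]}/Z_{[k]}$ equals $P_{q_{[k]}}(y_{k+1}\mid x_{k+1})/P_{\theta^\star}(y_{k+1}\mid x_{k+1})$. Hence $\mathbb E\mathcal E_k=\Lambda_k-\Lambda_{k+1}$, and
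$$
\sum_{k=m}^{2m-1}\mathbb E\mathcal E_k\le\Lambda_m-\log D_{2m}.\tag{8}
$$

To bound $\Lambda_m$, let $S$ attain $\mathcal R^\star$. Jensen's inequality under $q_S$ gives
$$
Z_S\,e^{-3m\mathcal R^\star}\le\int e^{-3mK}\prod_{i\in S}L_i\,d\Pi.
$$
Put $h=\rho/(1-e^{-\rho})$. Since $\rho\le2\sinh(\rho/2)$, we have $h\le e^{\rho/2}$ and $h^n\le e^{g/2}$. The integral above is at most $h^nT$, where
$$
T=\int e^{-3mK}\prod_{i\le N}\max\{1,L_i/h\}\,d\Pi
$$
does not depend on $S$. As $\log Z_{[m]}\le G+\log Z_S$, we obtain
$$
\log Z_{[m]}\le G+3m\mathcal R^\star+g/2+\log T.\tag{9}
$$

For $x>0$, the inequality $\log(e^{-\rho}x)\le e^{-\rho}x-1$ rearranges to
$$
x/h-1\le(x-1-\log x)/\rho.
$$
The right side is nonnegative and $\mathbb EL_i\le1$. Therefore $\mathbb E\max\{1,L_i/h\}\le1+K/\rho\le e^{K/\rho}$. Independence and $N/\rho=m$ now give $\mathbb ET\le D_{2m}$, so $\mathbb E\log T\le\log D_{2m}$.

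Take expectations in (9) and substitute into (8):
$$
\sum_{k=m}^{2m-1}\mathbb E\mathcal E_k\le3m\,\mathbb E\mathcal R^\star+\mathbb EG+g/2.
$$
By (5) with $s=1/2$ and Jensen's inequality, $\mathbb EG\le2g+2\log2$. When $m=N$, Theorem 2 gives $\mathbb EG\le n=g$. Divide by $m$. ∎

### A.6 Proof of Theorem 4

The function $\phi_\kappa$ is nonnegative and at most $\kappa+1+v$. Its least concave majorant on $(0,\infty)$ is therefore finite, and the value of this majorant at $1$ is $c$. A supporting line at $1$ gives
$$
\phi_\kappa(v)\le c_0+c_1v\quad(v>0),\qquad c_0+c_1=c.\tag{10}
$$
The line is nonnegative on $(0,\infty)$, so $c_0,c_1\ge0$.

First suppose that $W$ lies between two positive constants. Define each $W_S$ pointwise by integrating out the other coordinates. We use induction on $m$. For $m=0$, both sides equal $1$.

For the inductive step, let $R'=R\cap[m-1]$. For a positive function $F$ of $z_1,\dots,z_{m-1}$, define
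$$
V(F)=\min_{S\subseteq R'}\kappa^{-|S|/s}F_S.
$$
The induction hypothesis says that $\mathbb E(F/V(F))^s\le c^{m-1}$ whenever $F$ lies between positive constants.

Let $\mathbb E_m$ denote integration over $z_m$. Write $W^{z_m}=W(\cdot,z_m)$ and $\bar W=\mathbb E_mW$. Fix $R'$ and $z_1,\dots,z_{m-1}$, and abbreviate
$$
w=W^{z_m},\qquad v=V(W^{z_m}),\qquad\bar w=\bar W,\qquad\bar v=V(\bar W).
$$
Only $w$ and $v$ depend on $z_m$. The mean of a minimum is at most the minimum of the means, so
$$
\mathbb E_mw=\bar w,\qquad\mathbb E_mv\le\bar v.\tag{11}
$$

For $S\subseteq R'$ we have $W_S=\bar W_S$ and $W_{S\cup\{m\}}=(W^{z_m})_S$. The maximum in the theorem over sets omitting $m$ is thus $(w/\bar v)^s$. If $m\in R$, the maximum over sets containing $m$ is $\kappa(w/v)^s$. Averaging over whether $m\in R$ and using (10) gives
$$
\begin{aligned}
\rho\max\Big\{\kappa\Big(\frac wv\Big)^s,\Big(\frac w{\bar v}\Big)^s\Big\}+(1-\rho)\Big(\frac w{\bar v}\Big)^s
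&=\Big(\frac wv\Big)^s\phi_\kappa\Big(\frac v{\bar v}\Big)\\
&\le c_0\Big(\frac wv\Big)^s+c_1\frac{w^sv^{1-s}}{\bar v}.
\end{aligned}
$$
By Hölder's inequality and (11), $\mathbb E_m[w^sv^{1-s}]\le\bar w^s\bar v^{1-s}$. The mean of the last display over $z_m$ is therefore at most
$$
c_0\,\mathbb E_m\Big(\frac wv\Big)^s+c_1\Big(\frac{\bar w}{\bar v}\Big)^s.
$$
Now average over $R'$ and $z_1,\dots,z_{m-1}$. Apply the induction hypothesis to each $W^{z_m}$ in the first term and to $\bar W$ in the second. The total is at most $(c_0+c_1)c^{m-1}=c^m$.

For general $W$, apply this bound to $W^{(j)}=\min\{j,\max\{W,1/j\}\}\le W+1$. Conditional dominated convergence gives $W^{(j)}_S\to W_S\in(0,\infty)$ almost surely for every $S$. Fatou's lemma gives the inequality for $W$.

Finally, suppose $W=\prod_iL_i$ with i.i.d. positive factors of mean one. Then
$$
\max_{S\subseteq R}\kappa^{|S|}(W/W_S)^s=\prod_{i\in R}\max\{\kappa,L_i^s\}\prod_{i\notin R}L_i^s.
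$$
Its mean is $(\mathbb E\phi_\kappa(L_1))^m$, whose supremum is $c^m$. ∎

### A.7 Proof of Lemma 1

Integration gives $\rho\kappa_0=(1-s)\big(1-(1-\rho)^{1/(1-s)}\big)$. The weighted arithmetic–geometric mean inequality gives both $v^s\le1-s+sv$ and
$$
(1-\rho)v^s\le sv+(1-s)(1-\rho)^{1/(1-s)}=1-s+sv-\rho\kappa_0.
$$
Hence $\phi_{\kappa_0}(v)\le1-s+sv$. For $\kappa=\kappa_0(1-p)^{-s}$, it follows that
$$
\phi_\kappa(v)=(1-p)^{-s}\phi_{\kappa_0}\big((1-p)v\big)\le(1-p)^{-s}\big(1-s+s(1-p)v\big).
$$
So the constant in Theorem 4 satisfies $c\le(1-p)^{-s}(1-sp)$.

Define
$$
H(R)=\max_{S\subseteq R,\ |S|=n}\big(Z_{[m]}/Z_S\big)^s,
$$
with $H(R)=0$ if $|R|<n$. Theorem 4 with $W=Z_{[m]}$, together with (3), gives
$$
\mathbb EH(R)\le\kappa^{-n}c^m\le\kappa_0^{-n}(1-p)^{-s(m-n)}(1-sp)^m.
$$
The function $H$ is increasing in $R$, and $H([N])=e^{sG}$. Since the instructions are exchangeable, $\mathbb E[H(R)\mid R]\ge\mathbb Ee^{sG}$ whenever $|R|\ge N$. The size $|R|$ is binomial with integer mean $N$, so this event has probability at least $1/2$. When $m=N$, it has probability $1$. ∎

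### A.8 Proof of Theorem 5

Here $u=n/N\le1/2$ and $\gamma=\rho\le1/2$. By (1), $\Psi\ge g/4$, and by (7), $a^2\le2\rho^2$. Choose $b$ so that
$$
b-n\log(1-n/m)-an=-\Psi/2.
$$

An admissible set with as many ones as possible has $B_S=-\Psi/2+a(n-Y_{[N]})_+$. The count $Y_{[N]}$ has mean $n$, and $a^2\,\mathrm{Var}\,Y_{[N]}\le2\rho^2n\le g$. By Chebyshev's inequality, $B_S\le-\Psi/4\le-g/16$ except with probability at most $16g/\Psi^2\le256/g$. This proves (a).

By (1) and (2), $\mathbb EB_{[m]}=\Psi/2$. Since $\mathbb EB_{[k]}=b-kK$ decreases in $k$, we have $b>0$ and $\mathbb EB_{[k]}\ge\Psi/2$ for $k\le m$. Also $\mathrm{Var}\,B_{[k]}\le a^2mu\le2g$. Hence $B_{[k]}\ge\Psi/4\ge g/16$ except with probability at most $512/g$.

It remains to bound the risks. The competitor gives response $1$ probability $u'=u(1-\rho)/(1-\rho u)\ge u/2$, and
$$
u-u'=\frac{u\rho(1-u)}{1-\rho u}\in[u\rho/2,\ u\rho].
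$$
Bounding relative entropy by the chi-squared divergence gives
$$
K\le\frac{(u-u')^2}{u'(1-u')}\le4u\rho^2=\frac{4nN}{m^2}.
$$
If $B_{[k]}\ge0$, the competitor has posterior mass at least $1/2$. The predictive probability $v$ of response $1$ then satisfies $u-v\ge u\rho/4$. Therefore
$$
\mathcal E_k=\mathrm{kl}(u\|v)=\int_v^u\frac{u-x}{x(1-x)}\,dx\ge\frac{(u-v)^2}{2u}\ge\frac{nN}{32m^2},
$$
which proves (b). ∎
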